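# Reestablishing Linear Invariants on Private Streams: Constant Loss, and the Cost of Exact Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noising a stream of system counters breaks the invariants on which their readers rely, and each reading must be repaired before the next is known. We bound the accuracy that this repair costs. When every field may be perturbed, any finite system of linear invariants can be reestablished online, in integers, while multiplying the largest error so far by a constant that depends only on the coefficients. An invariant may relate any number of fields and readings, provided it holds for all ordered choices of those readings. Consistent $d^*$-private release over $T$ readings is therefore possible with error $O(\epsilon^{-1}\log^2 T)$, the rate that is optimal for one unconstrained counter.

Constant loss is also possible with exactly reported fields that only loosen same-time invariants, and with exact totals of nondecreasing counters. For general exact fields it is not. In a system of six fields, reporting two exactly forces error $\Omega(T)$ on every consistent online mechanism with fixed $\epsilon$. Whether a system with exact fields admits polylogarithmic error is undecidable.

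**Categories and Subject Descriptors:** D.4.6 [**Operating Systems**]: Security and Protection

**General Terms:** Security, Theory

**Keywords:** Differential privacy; continual observation; invariants; side channels

## 1. INTRODUCTION

Software that reads a counter makes assumptions about it. Processor time never decreases, a part never exceeds the whole, and a high-water mark is at least every earlier value. A privacy mechanism placed behind an existing interface has to honor these assumptions, and random noise does not.

Xiao, Reiter and Zhang [25] met this difficulty when defending the Linux `procfs` against storage side channels. Their system, `dpprocfs`, first noises kernel fields with a provably $d^*$-private mechanism. It then moves each noised reading to a nearby one that satisfies a list of invariants. The second stage costs no privacy. However, their accuracy bound covers only the first stage, and the values that clients actually receive are evaluated by experiment. They also set aside invariants that relate different fields at different times.

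For a static release, repair is harmless. The truth satisfies the invariants, so the nearest consistent answer has at most twice the error of the noised one. This argument fails for a stream. Once a counter has been reported too high, its true value is no longer an allowed answer. Another invariant can pass the excess to a second counter, which keeps it and later passes it back enlarged. We show that a single unit perturbation can grow exponentially in this way under nearest-point repair.

This paper asks whether some other repair preserves the accuracy of the noised values indefinitely. We find that the answer turns on the fields that are reported *without* noise. We make the following contributions.

- We give an online integer repair rule that loses only a constant factor for every finite system of linear invariants, over any number of fields and ordered reading times (Prop. 3). It requires that the exactly reported fields, if any, be nondecreasing and only loosen same-time invariants. This covers the invariants of `dpprocfs` and gives them the optimal dependence of error on the number of readings (Prop. 4).
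- We obtain constant loss in two further settings: nondecreasing counters tied by equations to any number of exact totals (Prop. 5), and arbitrary linear invariants with one exact unbounded clock, if outputs may be real (Prop. 6).
- We show that restrictions of this kind are needed. Two exact counters can force linear error even with real outputs (Prop. 7), and one can do so with integer outputs (Prop. 8). The constant in Prop. 3 must be exponential in the number of fields in the worst case (Prop. 9).
- We prove that no algorithm can determine which systems with exact fields admit polylogarithmic error (Prop. 10).

Sec. 2 reviews earlier work and Sec. 3 gives definitions. Sec. 4 presents the repair rules and Sec. 5 the impossibility results. Sec. 6 discusses limitations and Sec. 7 concludes. All proofs are in App. A.

## 2. RELATED WORK

Consistency is well studied for static private releases, including contingency tables [5], histograms [17] and census tabulations [1]. Gao et al. [14] and Lafferty and Roy [22] design noise that preserves exactly published linear statistics. In these works the whole release is chosen at once.

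Continual release originates with Dwork et al. [13] and Chan et al. [9]. The latter also show how to make a single counter consistent, and taking a running maximum is a standard way to make one counter monotone. Consistent continual mechanisms exist for other particular structures, including hierarchical partitions [18] and pattern counts in longitudinal data [8, 3]. Babashah et al. [3] bound deficits first and derive a bound on surpluses from them, and our main proof likewise starts from a one-sided bound. We know of no earlier horizon-independent guarantee for general systems, even those of the two types used in [25]. Online repair under linear constraints also appears in data cleaning (e.g., [12]), where the objective is to change the observations little.

Without consistency, Bairaktari et al. [4] and Harrison and Leeman [16] recently showed that the optimal maximum error of a purely private counter is $\Theta(\log^2 T)$. Jain et al. [20] separated continual from batch release polynomially for certain nonlinear statistics. In our separations the statistics are ordinary counters, and consistency alone creates the gap. A geometric relative is Rote's theorem [24] that a pursuer with bounded sensing error can be made to fall arbitrarily far behind an equally fast target in the Euclidean plane.

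We use several classical tools. Lemma 1 is an integer form of Hoffman's error bound [19], proved by the decomposition method of Graver [15] and Cook et al. [11]. Lemma 2 is a variant of the boundedness theorems for greedy error diffusion on polytopes [2] and for products of affine projections [23]. Prop. 10 reduces from a problem that Blondel and Tsitsiklis [7] proved undecidable.

## 3. BACKGROUND

### 3.1 Invariants

A *state* is a vector in $\mathbb Z^n$, with one coordinate per field. A *trace* $x$ is a sequence of states $x[1],x[2],\dots$, one per reading, and $x[1..i]$ is a prefix. Norms without a subscript are maximum norms.

A *linear invariant of order $r$* consists of vectors $\alpha_1,\dots,\alpha_r\in\mathbb Z^n$ and a bound $\beta\in\mathbb Z$. It asserts that

$$\alpha_1\cdot x[i_1]+\dots+\alpha_r\cdot x[i_r]\le\beta\qquad\text{for all } i_1\le\dots\le i_r. \tag{1}$$

A *system* is a finite set of linear invariants, and a trace that satisfies all of them is *valid*. The quantifier in Eqn. 1 reflects that the reader chooses when to read, and so may skip a state or see it twice.

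The multiple-field invariants of [25] have order one. Their one-field invariants, which make a field monotone or constant, have order two. Eqn. 1 also expresses high-water marks, bounds on the growth of one field in terms of another, and constraints on three or more readings.

Some fields are *exact*, meaning that they must be reported unchanged. The others are *protected*. We call the exact fields *passive* if each of them

- is declared nondecreasing by the system,
- occurs in no other invariant of order two or more, and
- has a nonpositive coefficient in every invariant of order one.

This holds vacuously if there are no exact fields. It also holds for [25, Table 2], once its only exact field, `uptime`, is declared nondecreasing.

### 3.2 $d^*$-Privacy

We use the instance of metric privacy [10] introduced in [25], summed over fields. With $x[0]=x'[0]=0$, let

$$d^*(x,x')=\sum_{i\ge1}\big\|(x[i]-x[i-1])-(x'[i]-x'[i-1])\big\|_1 .$$

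A mechanism $\mathcal A$ is *$(d^*,\epsilon)$-private* if

$$\mathbb P(\mathcal A(x)\in Z)\le e^{\epsilon d^*(x,x')}\,\mathbb P(\mathcal A(x')\in Z)$$

for all events $Z$ and all valid traces $x,x'$ of equal length that agree on the exact fields. It is *online* if it emits output $i$ before receiving $x[i+1]$. It is *consistent* if, on every valid input, its output is almost surely a valid trace with the correct exact fields. Consistent outputs are integral unless we say otherwise. The *error* of an output $\hat x$ over $T$ readings is $\max_{i\le T}\|\hat x[i]-x[i]\|$.

For a noised trace $\tilde x$, which is real-valued and correct on the exact fields, write

$$\eta_i=\max_{j\le i}\|\tilde x[j]-x[j]\| .$$

PROPOSITION 1 ([9, 25]). *Apply the mechanism of [25, Sec. 4.3] with parameter $\epsilon/2$ to each protected field. The result is online and $(d^*,\epsilon)$-private, and $\mathbb E\,\eta_T=O(\epsilon^{-1}\log T\log(nT))$ for all $T\ge2$.*

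### 3.3 Graver Sets

Let $M$ be an integer matrix with $n$ columns. For $g,h\in\mathbb Z^n$, write $g\sqsubseteq h$ if each coordinate of $(g,Mg)$ lies between $0$ and the corresponding coordinate of $(h,Mh)$. The *Graver set* $G(M)$ consists of the $\sqsubseteq$-minimal nonzero vectors. It is finite, and every $h\in\mathbb Z^n$ is a sum, with repetition, of vectors $g\in G(M)$ satisfying $g\sqsubseteq h$ [15].

Put $\gamma(M)=\max_{g\in G(M)}\|g\|$. If $\Delta\ge1$ bounds the absolute subdeterminants of $M$, then $\gamma(M)\le n\Delta$ (cf. [11]). If $M$ is totally unimodular, then $\gamma(M)=1$.

## 4. DESIGN OF ACCURATE REPAIR RULES

### 4.1 Threat Model

The reader knows the system and sees every output. A *repair rule* is a deterministic online procedure that sees only $\tilde x$. It must output a valid trace $\hat x$ with the correct exact fields whenever the true trace $x$ is valid. Being post-processing, it preserves privacy.

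The rule has *price $C$* if

$$\|\hat x[i]-x[i]\|\le C\,\eta_i$$

for every valid $x$, every $\tilde x$ and every $i$. The rule is told neither the horizon nor a bound on the noise. The guarantee holds for each pair $(x,\tilde x)$, so it applies to any noise mechanism and to adaptively chosen traces.

### 4.2 Design Overview

The *nearest* rule of [25] outputs the valid continuation that minimizes $\sum_j|\hat x_j[i]-\tilde x_j[i]|/|\tilde x_j[i]|$. For general systems this is not enough.

PROPOSITION 2. *There is a system with eight fields, all protected, and a pair $(x,\tilde x)$ with $\eta_i=1$ for all $i$, on which the nearest rule has error $2^{i-1}$ at reading $i$.*

The nearest rule is willing to make a commitment that the data do not support in order to improve the current answer. Our rule forbids this. We identify finitely many quantities through which past outputs constrain future ones, and never let one of them *increase* past its value on the noised trace.

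Two facts then hold at every reading. Repeating the previous protected values is allowed, so a solution exists. The true state is almost allowed, because our commitments exceed the true ones by only a multiple of the noise. For a fixed constraint matrix, a point that almost satisfies a feasible system is close to a solution. The resulting bound never refers to the previous reading's error, so errors cannot compound.

### 4.3 The Capped Rule

Fix an invariant as in Eqn. 1. For a nonempty finite sequence $y$, define its *marks* by $H_0(y)=0$ and

$$H_l(y)=\max_{i_1\le\dots\le i_l}\ \sum_{m=1}^{l}\alpha_m\cdot y[i_m]\qquad(1\le l\le r).$$

The invariant says that $H_r(y)\le\beta$. Let $\sigma_{m,l}=\alpha_{m+1}+\dots+\alpha_l$, with $\sigma_{l,l}=0$. Splitting according to how many indices point to an appended state $z$ gives

$$H_l(y\circ z)=\max_{0\le m\le l}\{H_m(y)+\sigma_{m,l}\cdot z\}. \tag{2}$$

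The *capped rule* first rounds $\tilde x$ to the nearest integers. At reading 1 it outputs a valid state with the correct exact fields that is nearest to $\tilde x[1]$. At reading $i\ge2$ it computes, for each invariant, the *caps*

$$c_l=\max\{H_l(\hat x[1..i-1]),\ H_l(\tilde x[1..i])\}\quad(1\le l<r),\qquad c_r=\beta. \tag{3}$$

It then outputs a state $z$ that minimizes $\|z-\tilde x[i]\|$ among those that have the correct exact fields and satisfy, for each invariant,

$$\sigma_{m,l}\cdot z\le c_l-H_m(\hat x[1..i-1])\qquad(0\le m<l\le r). \tag{4}$$

The left-hand sides of Eqn. 4, over all invariants, form a fixed matrix $M$. Let $N=\sum r(r+1)/2$ be its number of rows. Let $\Lambda$ be the largest value of $\sum_l\|\alpha_l\|_1$ over the invariants. Our main result is the following.

PROPOSITION 3. *For every system whose exact fields are passive, and in particular for every system with no exact fields, the capped rule is a repair rule of price $6\Lambda N\gamma(M)+4$.*

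The price does not depend on the number of readings, the bounds $\beta$, or the size of the changes between readings. By Eqn. 2 the rule needs to store only the marks of $\hat x$ and $\tilde x$. It solves one integer program of fixed dimensions per reading, as the nearest rule does.

For [25, Table 2] the modification is small. The objective becomes the maximum norm, and each of the seven nondecreasing protected counters $j$ receives the constraint

$$\hat x_j[i]\le\max\Big\{\hat x_j[i-1],\ \max_{k\le i}\tilde x_j[k]\Big\}.$$

Say that a system *contains a counter with direction $g$* if $g\in\mathbb Z^n$ is nonzero and vanishes on the exact fields, and there is a state $z$ such that $x[i]=z+k_ig$ is valid for all integers $0\le k_1\le k_2\le\cdots$. In [25, Table 2], the field `nvcsw` provides one.

PROPOSITION 4. *Fix a system whose exact fields are passive. It has a consistent, online, $(d^*,\epsilon)$-private mechanism with expected error $O(\epsilon^{-1}\log^2T)$ for all $T\ge2$.*

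*If the system contains a counter with direction $g$, $\epsilon\le1/\|g\|_1$, and $\epsilon T$ is sufficiently large, then every $(d^*,\epsilon)$-private mechanism has worst-case expected error $\Omega(\epsilon^{-1}\log^2(\epsilon T))$, even if it is offline and inconsistent. The constants depend on the system and on $g$.*

The lower bound is a direct consequence of [16]. What is new is that consistent outputs attain it.

### 4.4 Exact Totals

Exact fields need not be passive. A table of cumulative counts may have to match exactly published row and column totals. The protected cells are then forced to move whenever the totals do.

Call a system a *counter system* if it consists only of

- equations $\alpha\cdot x[i]=\beta$,
- declarations that a linear form $\alpha\cdot x[i]$ is nondecreasing in $i$, and
- constant lower bounds on forms that are declared nondecreasing.

Tables of nonnegative cumulative counts, of any dimension and with any margins, are counter systems.

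PROPOSITION 5. *For every counter system and every choice of exact fields, the following rule has finite price: round $\tilde x[i]$, and output a valid continuation with the correct exact fields that is nearest to it in Euclidean norm.*

With Prop. 1, this again gives consistent integer outputs with expected error $O(\epsilon^{-1}\log^2T)$.

### 4.5 An Exact Clock

An exact clock is not passive if it appears in a rate limit, such as the requirement that a thread's processor time grow no faster than `uptime`. We handle this by running the capped rule on an internal clock that may lag. We then extrapolate to the true time along a direction that preserves every invariant.

PROPOSITION 6. *Suppose that a system has one exact field, that this field is declared nondecreasing, and that it tends to infinity on some infinite valid trace. Then the system has a repair rule of finite price with real-valued outputs.*

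## 5. LIMITS OF REPAIR

The lower bounds in this section apply to all consistent online private mechanisms, including those that see the true trace and know the horizon. The systems use only order-one invariants and nondecreasing linear forms. None has dead ends: a valid output can always be continued when the exact fields change.

### 5.1 Two Exact Counters

Let $S_2$ have exact fields $a,b$ and protected fields $u,v,u',v'$, with these invariants:

- All six fields are nondecreasing, as are $a-u$, $a-u'$, $b-v$ and $b-v'$.
- $u\le2v$, $v\le2u$, $u'\le2v'$ and $v'\le2u'$.
- $u+u'\le a$.

One may think of two processes, each using two resources in roughly equal amounts, while system-wide totals are published exactly.

PROPOSITION 7. *Let $T\ge2$. Every consistent, online, $(d^*,\epsilon)$-private mechanism for $S_2$, even with real outputs, has error greater than $T/6$ with probability at least $1/(1+e^{4\epsilon})$ on some valid trace of length $T$ whose increments are all $0$ or $1$. If increments are unrestricted, the same holds with error at least $2^{T-2}$.*

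Offline, projecting the output of Prop. 1 onto the consistent traces gives error $O(\epsilon^{-1}\log^2T)$. By Prop. 4 the same error is achievable online if $a$ and $b$ are protected. Thus *perturbing two fields that need no privacy reduces the optimal error from linear to polylogarithmic*.

Prop. 7 shows that Prop. 6 cannot be extended to two clocks. Nor can it be extended to integer outputs.

PROPOSITION 8. *There is a five-field system satisfying the hypotheses of Prop. 6 for which every consistent, online, $(d^*,\epsilon)$-private mechanism with integer outputs has error at least $\lfloor(T-1)/4\rfloor$ with probability at least $1/(1+e^{2\epsilon})$ on some valid trace of length $T$.*

### 5.2 The Size of the Constant

Offline repair has price 2 for every system. Online, the price must depend on the system even when nothing is exact.

PROPOSITION 9. *For every even $n\ge8$ there is a system with $n$ fields, all protected, and coefficients in $\{0,\pm1,\pm2\}$, for which every repair rule has price $\Omega(2^{n/2}/\log^2n)$.*

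### 5.3 Undecidability

One might hope to extend an invariant-generation tool so that it warns when a choice of exact fields destroys accuracy. No such test can be both sound and complete.

For a system $S$, consider valid traces of length $T$ whose entries have absolute value at most $T$. Let $\mathrm{err}_S(T)$ be the infimum, over consistent online $(d^*,1)$-private mechanisms, of the worst-case expected error on these traces.

PROPOSITION 10. *There is a computable family of systems with exact fields, each satisfying either $\mathrm{err}_S(T)\le(\log T)^{O(1)}$ or $\mathrm{err}_S(T)\ge T^{\Omega(1)}$ for large $T$, for which it is undecidable which alternative holds. The implied constants depend on $S$.*

In the construction, the exact fields select matrices by which an initial error is multiplied. The two alternatives correspond to the joint spectral radius of those matrices being at most one or greater than one.

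## 6. DISCUSSION

**Choosing the protected fields.** Xiao et al. protect fields that share invariants with attacked ones, since unprotected fields can leak. Our results supply a second reason, which is accuracy. Protecting every field always permits constant price. Outside the cases of Sec. 4, leaving a harmless field exact can be very costly.

**Utility limitations.** Our guarantees are relative to the largest noise so far. They preserve the optimal maximum error, but we do not show that they preserve the smaller $O(\log^{3/2}i)$ error of a typical single reading. The constant we prove for Prop. 5 is exponential in $n$, and we do not know whether this is necessary for two-way tables. We have not measured the rules in a kernel.

**Other invariants.** We assume that the true trace is valid, which may fail for invariants mined from sample executions. Nonlinear and disjunctive invariants are outside our results.

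## 7. CONCLUSION

When all fields may be perturbed, any finite system of invariants of the form of Eqn. 1 can be reestablished on a noised stream with constant-factor loss. It suffices to cap the commitments that each output makes. This supplies an end-to-end accuracy guarantee for the noise-then-repair design of `dpprocfs` and extends it to invariants across fields and times. Exactly reported fields are the obstruction to going further: several natural kinds are harmless, two counters can force linear error, and the general case is undecidable.

## 8. REFERENCES

[1] J. M. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown algorithm. *Harvard Data Science Review*, Special Issue 2, 2022.

[2] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser. Convex dynamics and applications. *Ergodic Theory and Dynamical Systems*, 25, 2005.

[3] N. Babashah, A. Chaturvedi, M. Henzinger, and T. A. Steiner. Cardinality-preserving continual release of private synthetic longitudinal data. arXiv:2612.48806, 2026.

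[4] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[5] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: A holistic solution to contingency table release. In *PODS*, 2007.

[6] J. P. Bell. A gap result for the norms of semigroups of matrices. *Linear Algebra and its Applications*, 402, 2005.

[7] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.

[8] M. Bun, M. Gaboardi, M. Neunhoeffer, and W. Zhang. Continual release of differentially private synthetic data from longitudinal data collections. In *PODS*, 2024.

[9] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

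[10] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, 2013.

[11] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

[12] X. Ding, Y. Song, H. Wang, C. Wang, and D. Yang. MTSClean: Efficient constraint-based cleaning for multi-dimensional time series data. *Proceedings of the VLDB Endowment*, 17, 2024.

[13] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[14] J. Gao, R. Gong, and F.-Y. Yu. Subspace differential privacy. In *AAAI*, 2022.

[15] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9, 1975.

[16] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

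[17] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *Proceedings of the VLDB Endowment*, 3, 2010.

[18] Y. He, R. Vershynin, and Y. Zhu. Online differentially private synthetic data generation. arXiv:2402.08012, 2024.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[20] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. In *ICML*, 2023.

[21] R. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[22] R. Lafferty and A. Roy. A maximum entropy implementation of differential privacy under linear invariants. arXiv:2607.22450, 2026.

[23] R. Meshulam. On products of contractions. *Discrete Mathematics*, 154, 1996.

[24] G. Rote. Pursuit-evasion with imprecise target location. In *SODA*, 2003.

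[25] Q. Xiao, M. K. Reiter, and Y. Zhang. Mitigating storage side channels using statistical privacy mechanisms. In *CCS*, 2015.

## APPENDIX

## A. PROOFS

**Proof of Prop. 1.** Privacy follows from [25, Props. 1 and 6]. The noise in one field at a reading $i\le T$ is a sum of at most $2\log_2T+1$ independent Laplace variables, each of scale at most $B=2\epsilon^{-1}\log_2T$. Each such variable $X$ satisfies $\mathbb E\,e^{\pm X/(2B)}\le4/3$. Summing over fields, readings and signs gives

$$\mathbb E\,e^{\eta_T/(2B)}\le2nT\,(4/3)^{2\log_2T+1}.$$

Jensen's inequality gives the bound. □

**Proof of Prop. 2.** The fields are $u$, $v$, three copies of $a$ and three copies of $b$. The invariants say that the copies are equal, that $a-u$ and $b-v$ are nondecreasing, and that $u\le2v$ and $v\le2u$. In the true trace, $(u,v)=(a,b)$ runs through

$$(2,2),\ (2,4),\ (8,4),\ (8,16),\ \dots$$

The only noise is at reading 1, where $\tilde u=\tilde v=1$.

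We claim that every output has $(\hat a,\hat b,\hat u,\hat v)=(a,b,a/2,b/2)$. The first noised state is valid, so the claim holds there. Consider a later reading at which $a$ is unchanged and $b$ becomes $2a$; the other case is symmetric. Put $\delta=\hat a-a$. The previous output forces $\hat u\le a/2+\delta$, and hence $\hat v\le a+2\delta$. The objective is at least

$$\frac{3|\delta|}{a}+\frac{3|\hat b-b|}{b}+\frac{a-\hat u}{a}+\frac{b-\hat v}{b}\ \ge\ 1+\frac{|\delta|}{a}+\frac{3|\hat b-b|}{b}.$$

The claimed output is a valid continuation with objective 1, and equality forces that output. Its error at reading $i$ is $\max(a,b)/2=2^{i-1}$. □

LEMMA 1. *Let $x,z^\circ\in\mathbb Z^n$, let $c$ be an integer vector, and suppose $Mz^\circ\le c$. Then there is $z\in\mathbb Z^n$ with $Mz\le c$ that agrees with $x$ wherever $z^\circ$ does and satisfies*

$$\|z-x\|\le\gamma(M)\sum_j\max\{0,\ M_jx-c_j\}.$$

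*Proof.* Write $z^\circ-x=\sum_kg_k$ with $g_k\in G(M)$ and $g_k\sqsubseteq z^\circ-x$. Suppose row $j$ has violation $w_j=M_jx-c_j>0$. The integers $M_jg_k$ are then nonpositive and sum to at most $-w_j$. Select at most $w_j$ indices $k$ whose terms already sum to at most $-w_j$.

Let $z$ be $x$ plus the sum of the $g_k$ over all indices selected for some row. Every violated row is now satisfied. For any other row, $M_jz$ lies between $M_jx$ and $M_jz^\circ$, so it is at most $c_j$. Each $g_k$ vanishes wherever $z^\circ-x$ does, and at most $\sum_jw_j$ terms were used. □

**Proof of Prop. 3.** Since $x$ is integral, rounding at most doubles $\eta_i$. It therefore suffices to prove price $3\Lambda N\gamma(M)+2$ for integral $\tilde x$. We use three immediate properties of marks. They do not decrease when a sequence is extended. They are unchanged when its last state is repeated. Finally,

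$$|H_l(y)-H_l(y')|\le\Lambda\max_j\|y[j]-y'[j]\|. \tag{5}$$

*Validity.* At reading 1 the state $x[1]$ is a candidate, so an output exists and $\|\hat x[1]-x[1]\|\le2\eta_1$. Let $i\ge2$ and suppose $\hat x[1..i-1]$ is valid. Then $H_l(\hat x[1..i-1])\le c_l$ for $1\le l\le r$. By Eqn. 2, Eqn. 4 is therefore equivalent to

$$H_l(\hat x[1..i-1]\circ z)\le c_l\qquad(1\le l\le r). \tag{6}$$

The case $l=r$ shows that every solution is a valid continuation.

*Feasibility.* Let $z^\circ$ take its protected fields from $\hat x[i-1]$ and its exact fields from $x[i]$. By passivity there are three kinds of invariant for which to check Eqn. 6.

- If the invariant involves no exact field, appending $z^\circ$ changes none of its marks.
- If it has order one, increasing the exact fields keeps it true.
- If it declares an exact field nondecreasing, its marks equal those of $\tilde x[1..i]$ and of $x[1..i]$, and so respect the caps.

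Thus $z^\circ$ is a solution.

*The marks stay low.* We claim that for all $i$ and $0\le l<r$,

$$H_l(\hat x[1..i])\le H_l(x[1..i])+2\Lambda\eta_i. \tag{7}$$

This is trivial for $l=0$, and for $i=1$ it follows from Eqn. 5. Otherwise the left side is at most $c_l$, by Eqn. 6. The first term defining $c_l$ in Eqn. 3 obeys the bound by induction, since $H_l(x[1..i])$ and $\eta_i$ are nondecreasing in $i$. The second obeys it by Eqn. 5.

*The truth is almost feasible.* For $i\ge2$ we have $H_l(x[1..i])\le c_l+\Lambda\eta_i$. For $l<r$ this follows from Eqns. 3 and 5, and for $l=r$ from the validity of $x$. Applying Eqn. 2 to $x$ and then using Eqn. 7, we obtain for $m<l$

$$\sigma_{m,l}\cdot x[i]\ \le\ H_l(x[1..i])-H_m(x[1..i-1])\ \le\ c_l-H_m(\hat x[1..i-1])+3\Lambda\eta_i. \tag{8}$$

So $x[i]$ violates each of the $N$ rows of Eqn. 4 by at most $3\Lambda\eta_i$.

*Accuracy.* Lemma 1, applied to $x[i]$ and $z^\circ$, gives a solution $z$ with the correct exact fields and $\|z-x[i]\|\le3\Lambda N\gamma(M)\eta_i$. The output is at least as close to $\tilde x[i]$ as $z$ is. Hence

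$$\|\hat x[i]-x[i]\|\le\|z-\tilde x[i]\|+\eta_i\le(3\Lambda N\gamma(M)+2)\,\eta_i.\qquad\square$$

**Proof of Prop. 4.** The upper bound combines Props. 1 and 3.

For the lower bound we use [16, Theorem 1]. It states that for $\epsilon'\le1$ and $\epsilon'T$ above an absolute constant, every $\epsilon'$-differentially private mechanism for the prefix sums of $T$ bits has worst-case expected maximum error $\Omega(\log^2(\epsilon'T)/\epsilon')$.

Given bits with prefix sums $k_i$, run a $(d^*,\epsilon)$-private mechanism on $x[i]=z+k_ig$. Changing one bit moves this trace by $\|g\|_1$ in $d^*$, so the procedure is $\epsilon\|g\|_1$-differentially private. For any $j$ with $g_j\ne0$, the estimate $(\hat x_j[i]-z_j)/g_j$ of $k_i$ has error at most $\|\hat x[i]-x[i]\|$. □

LEMMA 2. *For every finite set $U$ of Euclidean unit vectors in $\mathbb R^n$ there is a constant $C_U$ with the following property. Let $\rho>0$ and $e_0=0$. Suppose that for each $i=1,\dots,T$, the difference $e_{i-1}-e_i$ is a nonnegative combination of vectors $u\in U$ satisfying $u\cdot e_i\ge-\rho$. Then $\|e_T\|_2\le C_U\rho$.*

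*Proof.* We may assume $U\neq\emptyset$. Let $\mathcal F$ consist of $\mathbb R^n$ and all intersections of the hyperplanes $u^\perp$, $u\in U$. Let $P_F$ be the orthogonal projection onto $F$, and let $\theta\in(0,1]$ be the least nonzero value of $\|P_Fu\|_2$ over $F\in\mathcal F$ and $u\in U$. Define nonnegative radii and a potential by

$$R_n=0,\qquad R_{k-1}^2=R_k^2+\frac{(R_k+2\rho)^2}{\theta^2},\qquad V(e)=\max_{F\in\mathcal F}\big(\|P_Fe\|_2^2+R_{\dim F}^2\big).$$

Then $R_{k-1}+\rho\le(3/\theta)(R_k+\rho)$, so $R_0\le(3/\theta)^n\rho$. Also $\|e\|_2^2\le V(e)$ and $V(0)\le R_0^2$. It thus suffices to show $V(e_i)\le V(e_{i-1})$.

Let $F$, of dimension $k$, attain $V(e_i)$, and put $p=P_Fe_i$. Comparing $F$ with $\mathbb R^n$ gives $\|e_i-p\|_2\le R_k$. Let $u\in U$ satisfy $u\cdot e_i\ge-\rho$, so that $u\cdot p\ge-\rho-R_k$. We show that $u\cdot p\ge0$.

If $P_Fu=0$, then $u\cdot p=0$. Otherwise $F'=F\cap u^\perp$ belongs to $\mathcal F$ and has dimension $k-1$. Comparing $F$ with $F'$ gives

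$$\frac{(u\cdot p)^2}{\|P_Fu\|_2^2}=\|p\|_2^2-\|P_{F'}e_i\|_2^2\ge R_{k-1}^2-R_k^2 .$$

Hence $|u\cdot p|\ge R_k+2\rho$, and the lower bound on $u\cdot p$ excludes the negative sign.

It follows that $p\cdot(e_{i-1}-e_i)\ge0$. Therefore

$$\|P_Fe_{i-1}\|_2^2\ge\|p\|_2^2+2p\cdot(e_{i-1}-e_i)\ge\|p\|_2^2,$$

which gives $V(e_{i-1})\ge V(e_i)$. □

**Proof of Prop. 5.** As before, assume that $\tilde x$ is integral. Put $e_0=0$ and $e_i=\hat x[i]-x[i]$. Let $M$ have as rows the linear forms occurring in the system, and let $\gamma=\gamma(M)$. The candidates at reading $i$ are the integer points that have the correct exact fields and satisfy certain bounds on the coordinates of $Mz$.

The point $x[i]+e_{i-1}$ is a candidate. For $i=1$ it is the true state. For $i\ge2$ it equals $\hat x[i-1]+(x[i]-x[i-1])$, and the true increment preserves every equation and decreases no monotone form. So the rule is always defined.

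Write $e_{i-1}-e_i$ as a sum of vectors $g\in G(M)$ with $g\sqsubseteq e_{i-1}-e_i$. Both $\hat x[i]$ and $\hat x[i]+(e_{i-1}-e_i)$ are candidates, so each $\hat x[i]+g$ is one too. With $\nu=\tilde x[i]-x[i]$, optimality gives $\|e_i+g-\nu\|_2^2\ge\|e_i-\nu\|_2^2$. For $i\le T$ this implies

$$\frac{g}{\|g\|_2}\cdot e_i\ \ge\ -\|\nu\|_2-\frac{\|g\|_2}{2}\ \ge\ -\sqrt n\,(\eta_T+\gamma/2).$$

If $\eta_T=0$, the rule reproduces $x[1..T]$. Otherwise $\eta_T\ge1$. Lemma 2, with $U$ the normalized Graver set, then gives $\|e_T\|\le C_U\sqrt n\,(1+\gamma/2)\,\eta_T$. □

**Proof of Prop. 6.** Let $\tau$ be the exact field and $t_i=x_\tau[i]$.

*A safe direction.* Take an infinite valid trace $x^\circ$ on which the clock is unbounded. All its states lie in the polyhedron defined by

$$\sigma_{m,r}\cdot z\le\beta-\sigma_{0,m}\cdot x^\circ[1]$$

for all invariants and all $0\le m<r$. Since $z_\tau$ is unbounded above on this polyhedron, it has a recession direction $w$ with $w_\tau=1$. Thus $\sigma_{m,r}\cdot w\le0$ for all these rows.

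If $y$ is valid and $0\le K_1\le K_2\le\cdots$, then the sequence $y[i]+K_iw$ is valid. Indeed, with $K_{i_0}=0$, the left side of Eqn. 1 changes by

$$\sum_{l=1}^r(K_{i_l}-K_{i_{l-1}})\,\sigma_{l-1,r}\cdot w\le0 .$$

*The rule.* We maintain a valid real trace $y$ and lags $K_i$ with $y_\tau[i]=t_i-K_i$, and output $y[i]+K_iw$. Let $K_1=0$, and let $y[1]$ be a valid real state with clock $t_1$ nearest to $\tilde x[1]$.

For $i\ge2$, let $Q_i\subseteq\mathbb R^n$ be defined by Eqns. 3 and 4 with $y$ in place of $\hat x$, without requiring the clock to be correct. It contains $y[i-1]$. The clock's own cap gives $t_i^*:=\max_{z\in Q_i}z_\tau\le t_i$. Set

$$K_i=\max\{K_{i-1},\ t_i-t_i^*\}.$$

Then $t_i-K_i=\min\{t_i-K_{i-1},t_i^*\}$ lies between $y_\tau[i-1]$ and $t_i^*$. By convexity, the slice of $Q_i$ with $z_\tau=t_i-K_i$ is nonempty. Let $y[i]$ be a point of this slice nearest to $\tilde x[i]$. The output is valid and has clock $t_i$.

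*Accuracy.* The proofs of Eqns. 7 and 8 apply to $y$ unchanged. So $x[i]$ violates each constraint of $Q_i$ by at most $3\Lambda\eta_i$. Hoffman's theorem [19] states that the distance from a point to a nonempty polyhedron is at most its largest constraint violation times a constant depending only on the constraint matrix.

Applied to $Q_i$, it gives $t_i-t_i^*=O(\eta_i)$, and hence $K_i=\max_{2\le j\le i}(t_j-t_j^*)=O(\eta_i)$. So $x[i]$ also violates the constraints of the slice by $O(\eta_i)$. A second application gives a point of the slice within $O(\eta_i)$ of $x[i]$. Therefore $y[i]$, and with it $y[i]+K_iw$, is within $O(\eta_i)$ of $x[i]$. □

LEMMA 3. *Let $z,z'$ be valid first states with the same exact fields, and let $B$ be an event concerning the first output of an online $(d^*,\epsilon)$-private mechanism. Then*

$$\max\{\mathbb P_z(B),\ \mathbb P_{z'}(B^c)\}\ge\frac1{1+e^{\epsilon\|z-z'\|_1}},$$

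*however the two traces are continued.*

*Proof.* The law of the first output depends only on the first state. The constant traces at $z$ and $z'$ are at distance $\|z-z'\|_1$. So

$$1=\mathbb P_z(B)+\mathbb P_z(B^c)\le\mathbb P_z(B)+e^{\epsilon\|z-z'\|_1}\,\mathbb P_{z'}(B^c).\qquad\square$$

**Proof of Prop. 7.** Start at $(a,b)=(1,1)$. In odd phases, raise $b$ by one per reading until $b=2a$. In even phases, raise $a$ by one per reading until $a=2b$. Phase $k$ ends at reading $3\cdot2^{k-1}-1$, when the larger counter equals $2^k$.

Let $x$ have $(u,v)=(a,b)$ and $(u',v')=(0,0)$ throughout, and let $x'$ exchange the two pairs. Both traces are valid, and their first states are at $\ell_1$ distance 4.

Let $B$ be the event $\hat u[1]\le1/2$. Since $\hat u[1]+\hat u'[1]\le1$, its complement implies $\hat u'[1]\le1/2$. By Lemma 3 and symmetry, we may assume that on input $x$ we have $\hat u[1]\le1/2$ with probability at least $1/(1+e^{4\epsilon})$. Condition on this event.

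Suppose $\hat u\le a/2$ at the start of an odd phase. During the phase $a$ is fixed and $a-\hat u$ is nondecreasing, so $\hat u$ cannot grow. At its end, $\hat v\le2\hat u\le a=b/2$. In the same way, $\hat v\le b/2$ at the start of an even phase gives $\hat u\le a/2$ at its end. By induction, the error at the end of phase $k$ is at least $2^{k-1}$.

The last phase $k$ completed by reading $T$ satisfies $3\cdot2^k-1>T$, so $2^{k-1}>T/6$. With unrestricted increments, each phase takes one reading and $T-1$ phases are completed. □

**Proof of Prop. 8.** The exact field is a nondecreasing clock $t$, and the protected fields are $\phi,q,u,c$. The other invariants say that $\phi$ is constant, that $t+\phi=3q+u$ and $0\le u\le2$, and that $c+u$ and $c-u$ are nondecreasing. Thus $c$ must grow by at least the total variation of $u$.

Take the two first states with $t=q=c=0$ and $\phi=u\in\{0,1\}$. They are at distance 2. Continue each by advancing $t$ by 1 or 2 per reading, so that $u$ follows the cycle $0,1,2,1$. Let $c$ grow by one per reading. Both traces are valid, with unbounded clocks.

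Apply Lemma 3 to the event $\hat\phi\not\equiv0\pmod3$. On one of the two traces, $\hat\phi\not\equiv\phi\pmod3$ with probability at least $1/(1+e^{2\epsilon})$. In that case integrality forces $\hat u$ to follow the cycle $1,2,0,2$ or the cycle $2,0,1,0$. Each has variation 6, so $\hat c-c$ grows by at least 2 every four readings. Its absolute value must therefore reach $\lfloor(T-1)/4\rfloor$. □

**Proof of Prop. 9.** Let $n=2k+6$. Protect all fields of $S_2$, and add fields $a_j=2a_{j-1}$ and $b_j=2b_{j-1}$ for $1\le j\le k$, where $a_0=a$ and $b_0=b$. Use the traces of Prop. 7 with unrestricted increments and $T=k+2$. Their first states are still at distance 4.

Apply Lemma 3 to the event $\hat u[1]\le1/2$, and condition on the outcome it provides. If $\hat a\ne a$ or $\hat b\ne b$ at some reading, integrality makes the error in $a_k$ or $b_k$ at least $2^k$. Otherwise the proof of Prop. 7 gives error at least $2^k$.

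So every consistent online $(d^*,1)$-private mechanism has worst-case expected error $\Omega(2^k)$. By Prop. 1, a rule of price $C$ yields such a mechanism with expected error $O(C\log^2n)$. □

**Proof of Prop. 10.** Let $\Sigma$ be a finite nonempty set of nonnegative rational $p\times p$ matrices. Its joint spectral radius is

$$\varrho=\lim_{k\to\infty}\ \max_{A_1,\dots,A_k\in\Sigma}\|A_k\cdots A_1\|^{1/k}.$$

We use three known facts.

1. Whether $\varrho\le1$ is undecidable for such sets [7]; see also [21].
2. If $\varrho\le1$, products of length $k\ge1$ have norm $O(k^{p-1})$ [6, 21].
3. For each $k$, some product of length $k$ has an entry at least $\varrho^k/p$. This follows from submultiplicativity of the maximum row sum.

*The system.* The protected fields form two *banks* $u_0,u_1\in\mathbb Z^{2p}$, each with two halves of length $p$. Write $\bar A=A\oplus A$. The exact fields are $W$, $R_0$, $R_1$, and one field $\lambda_{A,s}$ for each *mode* $(A,s)\in\Sigma\times\{0,1\}$. The system declares $W$, each $R_s$ and each $R_s-\lambda_{A,s}$ nondecreasing, and requires

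$$W\ge1,\qquad R_s\ge0,\qquad R_0+R_1\le6W,\qquad\lambda_{A,s}\ge0,\qquad\sum_{A,s}\lambda_{A,s}\le3W .$$

With $\mathbf 1$ the all-ones vector, the banks must satisfy the following. Vector inequalities, minima and maxima are coordinatewise.

- (a) $u_s\ge0$ and $\mathbf 1\cdot u_s\le W$.
- (b) $R_s\mathbf 1-u_s$ is nondecreasing.
- (c) $u_s\le\bar Au_{1-s}+(3W-\lambda_{A,s})\mathbf 1$ for every mode $(A,s)$.

Clearing denominators gives a system $S$ computable from $\Sigma$. Setting both banks to zero is always a valid continuation.

Call a mode *active* when $\lambda_{A,s}>2W$. When one mode is active, every other has $\lambda<W$. For an inactive mode, (c) follows from (a). By the first fact, it suffices to establish the two cases below.

*Case $\varrho\le1$.* We repair the output of Prop. 1. Let $\ell_s[i]$ be an integer vector satisfying (a) that is nearest to $\tilde u_s[i]$. It is within $2\eta_T$ of $u_s[i]$. If a mode $(A,s)$ is active at reading $i$, put

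$$f_s[i]=\min\big\{\ell_s[i],\ \lfloor\bar A\hat u_{1-s}[i]\rfloor+(3W[i]-\lambda_{A,s}[i])\mathbf 1\big\}.$$

Otherwise put $f_s[i]=\ell_s[i]$. Output

$$\hat u_s[i]=\min_{j\le i}\big\{f_s[j]+(R_s[i]-R_s[j])\mathbf 1\big\}.$$

At most one mode is active, so the definition is not circular. Since $0\le\hat u_s[i]\le f_s[i]$, conditions (a) and (c) hold. Condition (b) holds because $R_s\mathbf 1-\hat u_s$ is a running maximum. Also $\hat u_s\le u_s+2\eta_T\mathbf 1$.

It remains to bound the deficit

$$\delta_s[i]=u_s[i]-\hat u_s[i]=\max_{j\le i}\big\{u_s[i]-(R_s[i]-R_s[j])\mathbf 1-f_s[j]\big\}. \tag{9}$$

By (b) for the true trace, term $j$ of Eqn. 9 is nonincreasing in $i$. Its initial value is $u_s[j]-f_s[j]$. Put $\kappa=2\eta_T+1$. The initial value is at most $\kappa\mathbf 1$ if no mode of bank $s$ is active at $j$. If $(A,s)$ is active, then by (c) it is at most $\max\{\kappa\mathbf 1,\ \bar A\delta_{1-s}[j]+\mathbf 1\}$.

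Divide the readings into *epochs*. Epoch 1 begins at the first reading $i_1$ with an active mode, and any earlier readings form epoch 0. Let $(A_k,s_k)$ be the mode active at $i_k$. Epoch $k+1$ begins at the next reading $i_{k+1}$ at which a different mode is active.

For $k\ge2$, let $j_k$ be the last reading before $i_k$ with an active mode. The field $\lambda_{A_k,s_k}$ is below $W[j_k]\le W[i_k]$ at $j_k$ and above $2W[i_k]$ at $i_k$. Since $R_{s_k}-\lambda_{A_k,s_k}$ is nondecreasing,

$$R_{s_k}[i_k]-R_{s_k}[j_k]>W[i_k]. \tag{10}$$

Together with (a), this shows that for bank $s_k$ all terms $j\le j_k$ of Eqn. 9 are negative from reading $i_k$ onward.

Define $D_{0,0}=D_{1,0}=\kappa\mathbf 1$ and

$$D_{1-s_k,k}=D_{1-s_k,k-1},\qquad D_{s_k,k}=\bar A_kD_{1-s_k,k-1}+\kappa\mathbf 1 .$$

All these vectors are at least $\kappa\mathbf 1$. We show by induction that $\delta_s\le D_{s,k}$ throughout epoch $k$. This is clear for $k=0$. For bank $1-s_k$, terms from earlier epochs are bounded by induction, and terms from epoch $k$ are at most $\kappa\mathbf 1$. For bank $s_k$, terms from active readings of earlier epochs are negative, and terms from inactive readings are at most $\kappa\mathbf 1$. Terms from active readings of epoch $k$ are at most $D_{s_k,k}$, by the bound just shown for the other bank.

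Let $R=R_0+R_1$. For $k\ge2$, Eqn. 10 gives

$$R[i_k]-R[i_{k-1}]>W[i_k]\ge\max\{1,\ R[i_k]/6\}.$$

So $R[i_k]\ge(6/5)^{k-2}$. As $R\le2T$, there are $O(\log T)$ epochs.

Each $D_{s,k}$ is a sum of at most $k+1$ vectors $\kappa\bar\Pi\mathbf 1$, where $\Pi$ is a product of at most $k$ matrices from $\Sigma$. By the second fact, the error is $O(\kappa\log^pT)$. Prop. 1 now gives $\mathrm{err}_S(T)=O(\log^{p+2}T)$.

*Case $\varrho>1$.* Let $q$ be a common denominator of the entries in $\Sigma$, and let $L\ge2$ be an integer bounding all column sums. Take the largest $k$ with $12(qL)^k\le T$. By the third fact, choose $\Pi=A_k\cdots A_1$ whose largest entry $\Pi_{lj}$ is at least $\varrho^k/p$. Put $Q=q^k$, and let $\mathbf e_j$ be the $j$-th unit vector.

Consider two first states with $W=2Q-1$, all other exact fields zero, and $u_1=0$. In one, $u_0=(Q\mathbf e_j,(Q-1)\mathbf e_j)$. In the other, the two halves are exchanged. These states are at distance 2. Call the half containing $Q\mathbf e_j$ *heavy*.

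By (a), some half of $\hat u_0[1]$ has sum at most $Q-1/2$. Apply Lemma 3 to the event that the first half does. For one of the two states, the heavy half is reported with sum at most $Q-1/2$ with probability at least $1/(1+e^2)$.

Continue that state as follows. At reading $i+1$, for $i=1,\dots,k$ and $s=i\bmod2$:

- Multiply $W$ by $L$, and then add $3W$ to $R_s$.
- Set $\lambda_{A_i,s}=3W$ and every other $\lambda$ to zero.
- In the heavy half, keep $u_{1-s}$ and set $u_s=A_iu_{1-s}$. Set the other half of both banks to zero.

The banks stay integral by the choice of $Q$. Their sums are at most $L^iQ\le W$, which gives (a). Condition (b) holds because only bank $s$ can grow, and by at most $W$. Condition (c) holds with equality for the active mode. Each $R_s-\lambda_{A,s}$ is nondecreasing, and $R_0+R_1\le6W$ because $L\ge2$. So the trace is valid, and its entries are at most $12(qL)^k\le T$. Repeat its last state to reach length $T$.

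At reading $i+1$, conditions (b) and (c) force

$$\hat u_{1-s}[i+1]\le\hat u_{1-s}[i],\qquad\hat u_s[i+1]\le\bar A_i\hat u_{1-s}[i+1].$$

The matrices are nonnegative, so the bank written last is reported as at most $\bar\Pi\hat u_0[1]$. On the event above, coordinate $l$ of its heavy half is reported as at most $\Pi_{lj}(Q-1/2)$, whereas its true value is $\Pi_{lj}Q$. Hence

$$\mathrm{err}_S(T)\ge\frac{\varrho^k}{2p(1+e^2)}=\Omega\big(T^{\log\varrho/\log(qL)}\big).\qquad\square$$
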